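# The Worst-Case Cost of Divisive Clustering by Hyperplanes in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divisive clustering by low density hyperplanes aims to place each cluster, uncut, in a cell of its own. We determine how far any method of this kind can succeed, even with full knowledge of the distribution. Let the clusters be unit balls in $\mathbb R^d$ whose centres are at least $\Delta\ge2$ apart. Provided $d$ exceeds a constant multiple of $\log\Delta$, the fraction which the best hierarchy of hyperplanes keeps whole is $\exp(-\Theta(d/\Delta^2))$ in the worst case. In particular, for every fixed separation there are $k$ clusters, in dimension $O(\log k)$, of which no hierarchy keeps more than $k^{1-\gamma}$, where $\gamma=\gamma(\Delta)>0$ and $k$ is large.

For equally weighted mixtures of Gaussians with identity covariance, we score a hierarchy by matching each component to at most one leaf. When $C\log\Delta\le d\le c\Delta^2$, the worst-case error of the best hierarchy has exact order $(d/\Delta^2)\sqrt{\log(\Delta^2/d)}$. The nearest centre rule has error $e^{-\Omega(\Delta^2)}$ on the same mixtures.

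## 1 Introduction

Many clustering methods for high dimensional data split the sample recursively with hyperplanes. Each split needs only a univariate projection, which makes these methods well suited to data streams. The HSDC algorithm of Hofmeyr et al. (2015) is an example. It tracks a leading principal component at each leaf, tests the projected data for multimodality, and cuts at an antimode. The goal is a partition in which every high density cluster lies within a separate cell.

Hofmeyr et al. observe that this goal is attainable only if some hierarchy of hyperplanes separates the clusters, and that this requires their convex hulls to be disjoint. Their projection estimate, modality test and split rule could each be replaced by something better. The restriction to a hierarchy would remain, and so it bounds what any such improvement can achieve.

In this article we quantify that restriction for the most favourable clusters, namely congruent balls separated by many times their radius. Our results are as follows.

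(i) For unit balls in $\mathbb R^d$ with centres at least $\Delta\ge2$ apart, some hierarchy keeps a fraction $\exp(-Cd/\Delta^2)$ of them whole and in separate cells. When $d\ge C\log\Delta$, we construct examples in which no hierarchy keeps more than a fraction $\exp(-cd/\Delta^2)$. The separation needed to guarantee a fixed fraction therefore has order $\sqrt d$.

(ii) For equally weighted standard Gaussian components and $C\log\Delta\le d\le c\Delta^2$, we find the worst-case error of the best hierarchy up to a constant factor. It decays only polynomially in $\Delta$.

(iii) The separation which guarantees that all of $k$ balls can be kept is $\sqrt k$, up to a logarithmic factor. If cuts must be orthogonal to the first principal component, it is exactly $\sqrt{2(k^3-k)/3}$.

The examples in (i) and (ii) are the main contribution. A hierarchy which keeps $k$ clusters has at least $k-1$ freely chosen hyperplanes, and so has enough parameters to adapt to every centre. We show that the upper part of such a hierarchy has a much shorter description. It cannot adapt to random centres, and its losses can be read from a volume calculation.

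Section 2 reviews earlier work, and Section 3 states the problem and the main theorems. Section 4 builds the examples, and Section 5 gives the matching algorithm. Section 6 treats (iii), and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

Boley (1998) introduced divisive partitioning along principal directions. Later methods cut at a density minimum (Tasoulis et al., 2010; Hofmeyr et al., 2015) or at a wide gap (Abbey et al., 2012), or optimise the direction as well (Pavlidis et al., 2016). Our examples apply to all of these.

Separating convex sets by successive cuts is known in discrete geometry as glass cutting. Answering a question of Urrutia, Pach and Tardos (2000) showed that a constant fraction of disjoint planar convex sets cannot always be saved, although it can for fat sets of comparable size. Abed et al. (2015) obtained a constant fraction for axis parallel squares of arbitrary sizes. In our setting the standard argument, a randomly shifted grid, saves a fraction $(1+2\sqrt d/\Delta)^{-d}$. This needs $\Delta$ of order $d^{3/2}$ to be a constant. We know of no earlier determination of the dependence on dimension, and of no earlier example of congruent balls in which the fraction saved tends to zero.

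Explainable clustering also measures the cost of a tree structure (Dasgupta et al., 2020; Gupta et al., 2023). There the cuts are axis parallel and the criterion is the $k$-means or $k$-medians objective. Our cuts have arbitrary orientation. Regev and Vijayaraghavan (2017) study the separation needed to learn a Gaussian mixture from few samples, whereas the obstruction studied here persists when the mixture is known.

We borrow several techniques. Lemma 4 adapts the device of Dudley (1974), who approximated a convex body using a net placed outside it. The quantity it bounds is a convexified packing number in the sense of Artstein et al. (2004). Our algorithm chooses split points by region growing (Garg et al., 1996; Leighton and Rao, 1999). It reduces radii by removing spherical caps, as in data dependent hashing (Andoni and Razenshteyn, 2015). The sufficiency half of Proposition 11 is a standard spectral gap argument, of the kind used by Achlioptas and McSherry (2005).

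## 3 Problem Description

Throughout, $X\subset\mathbb R^d$ is a set of $k\ge2$ centres which is *$\Delta$-separated*, meaning that pairwise distances are at least $\Delta\ge2$. We put
$$m=\min\{d,\log k\}.$$
We write $B(x,r)$ for an open ball, $B_r$ for the closed ball of radius $r$ about the origin, and $\bar\Phi$ for the standard Gaussian upper tail. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Hierarchy** A *hierarchy* is a finite binary tree in which each internal node $w$ carries an affine function $f_w(y)=u\cdot y-b$ with $\|u\|=1$. The cell of the root is $\mathbb R^d$. If $w$ has cell $K_w$, its children have cells $K_w\cap\{f_w\ge0\}$ and $K_w\cap\{f_w\le0\}$. We identify leaves with their cells, and place no limit on their number.

**Kept Set** A hierarchy *keeps $G\subseteq X$ with margin $h$* if the balls $B(x,h)$, $x\in G$, lie in distinct leaves. We write $s(X)$ for the largest size of a subset which some hierarchy keeps with margin 1.

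If the data are uniform on the union of the balls $B(x,1)$, these balls are the high density clusters, and $s(X)$ is the largest number of them which can be recovered whole. Requiring the leaf of a kept cluster to meet no other cluster does not change $s(X)$, since fragments can be removed by further cuts along perpendicular bisectors.

**Theorem 1**

*(a) Every $\Delta$-separated set of $k$ points satisfies $s(X)\ge k\exp(-Cm/\Delta^2)$.*

*(b) If $d\ge C\log\Delta$ and $k\ge(C\Delta)^d$, there is a $\Delta$-separated set of $k$ points in $\mathbb R^d$ with $s(X)\le k\exp(-cd/\Delta^2)$.*

Taking $d=\lfloor\log k/\log(C\Delta)\rfloor$ in (b) gives a statement in terms of $k$ alone.

**Corollary 2** *If $\log k\ge C\log^2\Delta$, the minimum of $s(X)$ over $\Delta$-separated sets of $k$ points, in all dimensions, lies between $k^{1-C/\Delta^2}$ and $k^{1-c/(\Delta^2\log\Delta)}$.*

Next suppose that a datum is $x+Z$, where $x$ is uniform on $X$ and $Z\sim N(0,I_d)$ is independent of $x$.

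**Clustering Error** Match some of the centres to distinct leaves of a hierarchy. A datum $x+Z$ is an error if $x$ is unmatched, or if $x+Z$ falls outside the leaf matched to $x$. We write $e(X)$ for the infimum of the error probability over all hierarchies and matchings.

This is the usual misclassification rate for clustering. It penalises both merging and fragmenting components.

**Theorem 3**

*(a) Every $\Delta$-separated set with $m\le c\Delta^2$ satisfies*
$$e(X)\le C\,\frac{m}{\Delta^2}\sqrt{\log\frac{\Delta^2}{m}}.$$

*(b) If $C\log\Delta\le d\le c\Delta^2$ and $k\ge(C\Delta)^d$, there is a $\Delta$-separated set of $k$ points in $\mathbb R^d$ with*
$$e(X)\ge c\,\frac{d}{\Delta^2}\sqrt{\log\frac{\Delta^2}{d}}.$$

In the range of (b), assigning each datum to its nearest centre has error at most $P(\|Z\|\ge\Delta/2)\le e^{-c\Delta^2}$. The polynomial error is thus due to the hierarchy. Both lower bounds on the loss concern every hierarchy, and so hold whatever sample size, memory or computation is used to find one.

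## 4 Configurations Which Defeat Every Hierarchy

Fix a margin $h\in[1,\Delta]$ and a large absolute constant $A$, and set
$$q=\Delta/h,\qquad R=A\Delta^2/h.$$
Let $\nu$ be the uniform probability measure on $B_R$. The centres will be a thinned sample from $\nu$.

### 4.1 Bounding the Depth

A cut which separates two kept clusters removes a cap of definite depth from a convex cell. This cannot be repeated too often.

**Lemma 4** *Let $0<\delta\le\rho$, and let $B_\rho\supseteq L_0\supseteq\dots\supseteq L_\ell$ be non-empty compact convex sets. Suppose each $L_{i-1}$ contains a point at distance at least $\delta$ from $L_i$. Then*
$$\ell\le6(\rho/\delta)\big(5\sqrt{\rho/\delta}\big)^d.$$

The square root explains why $\Delta^2$ appears in our theorems. The ball $B_R$ has room for roughly $(R/\Delta)^d$ centres, but for only roughly $(R/h)^{d/2}$ successive deep cuts. Our choice of $R$ makes the first number exponentially larger than the second.

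### 4.2 Summarising a Hierarchy

Choose a finite set $\mathcal H$ of affine functions with unit gradient such that every $u\cdot y-b$ with $\|u\|=1$ and $|b|\le2R$ is within $1/4$ of a member, uniformly on $B_{2R}$. A $1/(16R)$-net of directions and a grid of offsets with spacing $1/8$ give $|\mathcal H|\le(33R)^{d+1}$.

**Sketch** A *sketch* is a binary tree with at most
$$T=48Aq^2(57\sqrt A\,q)^d$$
internal nodes. Each internal node $v$ carries a function $g_v\in\mathcal H$ and has children $v+$ and $v-$. The *core* of the root is $B_R$. The remaining cores, and the *slabs*, are
$$M_{v\pm}=M_v\cap\{\pm g_v\ge h/2\},\qquad S_v=M_v\cap\{|g_v|<1/2\}.$$
Let $U$ be the union of those leaf cores whose $\nu$-measure is at most $2^{-d}$, and let $V$ be the union of the slabs.

Since $h\ge1$, the slabs and leaf cores are pairwise disjoint.

**Lemma 5** *Suppose a hierarchy keeps a finite set $G\subset B_R$ with margin $h$. Then there is a sketch with the following properties.*

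*(i) The leaf cores cover $G$, and each contains at most $\max\{1,4^{-d}|G|\}$ points of $G$.*

*(ii) If $y\in V$, then $B(y,1)$ is not contained in any leaf of the hierarchy.*

### 4.3 Choosing the Centres

There are few enough sketches for one set of centres to be evenly distributed with respect to all of them.

**Lemma 6** *If $A$ is a sufficiently large absolute constant and $d\ge\max\{3,\log\Delta\}$, there is a $\Delta$-separated set $X_0\subset B_R$ with $4^d\le|X_0|\le(A\Delta/4)^d$ such that*
$$\left|\frac{|X_0\cap W|}{|X_0|}-\nu(W)\right|\le2^{1-d}$$
*whenever $W$ is the set $U$ or $V$ of a sketch.*

Suppose a hierarchy keeps $G\subseteq X_0$ with margin $h$, and take the sketch from Lemma 5. At most $2^d$ leaf cores have measure above $2^{-d}$, and each contains at most $4^{-d}|X_0|$ points of $G$. The rest of $G$ lies in $U$. Hence
$$\frac{|G|}{|X_0|}\le\nu(U)+3\cdot2^{-d}.\tag{1}$$

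### 4.4 The Volume Lost

It remains to estimate two volumes.

**Lemma 7** *Every sketch satisfies the following.*

*(i) $\nu(U)\le\exp(-d/(2R+2))$.*

*(ii) If $d\ge11$ and $\nu(U)\ge1/2$, then $\nu(V)\ge d/(32R)$.*

Part (i), with $h=1$, leads to Theorem 1(b). Part (ii) gives a dichotomy for Gaussian components. Either a quarter of the centres have margin below $h$, or a fraction of order $dh/\Delta^2$ have margin below 1. Balancing the two cases produces the logarithm in Theorem 3(b).

## 5 A Matching Algorithm

A set of sufficiently small radius can be separated without loss, by repeatedly cutting off its outermost centre.

**Lemma 8** *If a $\Delta$-separated set lies in a closed ball of radius $\Delta^2/4$, some hierarchy keeps all of it with margin 1.*

Larger sets are first reduced to this radius in rounds. One round acts on a subset $Y\subseteq X$ which, after translation, lies in $B_\rho$.

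**Algorithm 1: One Round**

1. Choose a maximal $0.4$-separated subset $u_1,u_2,\dots$ of the directions $x/\|x\|$, $x\in Y\setminus\{0\}$.
2. For each $j$ in turn, choose $t_j\in[0.5\rho,0.8\rho]$. Split off the remaining centres with $u_j\cdot x>t_j$ as a new piece.
3. Let the centres left at the end form a final piece.

A volume bound shows that there are at most $N=\min\{k,6^d\}$ directions. Note that $\log(2N)\le3m$.

A centre in the $j$-th piece satisfies $\|x-0.5\rho u_j\|^2\le0.75\rho^2$. A centre with $\|x\|>0.9\rho$ satisfies $u_j\cdot x\ge0.92\|x\|>0.8\rho$ for some $j$, and so does not reach the final piece. Every piece therefore lies in a ball of radius $0.9\rho$.

**Lemma 9** *A round can be carried out by hyperplane cuts in either of the following ways.*

*(i) If $\rho\ge40$, some centres are discarded and at least $|Y|\exp(-60m/\rho)$ are retained. Each retained centre is at distance at least 1 from every cut on its path.*

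*(ii) If $\rho\ge10m$, no centre is discarded, and*
$$\sum_{x\in Y}P(\text{a cut on the path of }x\text{ separates }x+Z\text{ from }x)\le C|Y|m/\rho.$$

The losses form a geometric series over the rounds, and so are dominated by the last one.

## 6 Keeping Every Cluster

We now ask when no cluster need be lost. Call a hyperplane *clean* if it has centres on both sides and meets none of the balls $B(x,1)$.

**Proposition 10** *If $k\le\Delta^2/8$, then $s(X)=k$ in every dimension. For every $\Delta\ge2$ there is a $\Delta$-separated set in $\mathbb R^3$, with at least two and at most $C\Delta^2\log^2\Delta$ points, which has no clean hyperplane.*

Disjoint translates of this example lose a fraction $c/(\Delta^2\log^2\Delta)$ of their clusters. Thus Theorem 1(a) gives the correct worst-case loss up to logarithmic factors for $3\le d<C\log\Delta$ as well.

For the next result the data are uniform on the union of the balls. Each cell must be cut orthogonally to a first principal component of the distribution within it, as in the population version of basic HSDC.

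**Proposition 11** *If $\Delta^2\ge2(k^3-k)/3$, cutting each cell at the middle of the widest gap between projected centres keeps all $k$ clusters. If $4\le\Delta^2<2(k^3-k)/3$, there is a $\Delta$-separated set of $k$ points in $\mathbb R^{k+1}$ whose first principal direction is unique and is normal to no clean hyperplane.*

Improving the choice of projection can therefore lower the separation required from order $k^{3/2}$ to order $k^{1/2}$, but not below order $k^{1/2}/\log k$.

## 7 Conclusions

Disjoint convex hulls are far from sufficient for divisive clustering by hyperplanes. Even for congruent balls, the separation must grow like $\sqrt d$ to guarantee that a fixed fraction of the clusters can be kept. For $d\ge C\log\Delta$ we have found the worst-case fraction up to a constant in the exponent. When also $d\le c\Delta^2$, we have found the worst-case Gaussian error up to a constant factor.

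These are worst-case statements, and they concern methods which report each leaf as a cluster. They do not cover methods which merge leaves afterwards. Two logarithmic gaps remain: a factor $\log\Delta$ in the exponent of Corollary 2, and a factor $\log^2\Delta$ in Proposition 10.

## Appendix A. Proofs

We use the standard bound that $B_r$ has an $\eta$-net of at most $(1+2r/\eta)^d$ points. We also use the Brunn–Minkowski inequality, $\mathrm{vol}(K+L)^{1/d}\ge\mathrm{vol}(K)^{1/d}+\mathrm{vol}(L)^{1/d}$, for non-empty compact convex sets.

**Proof of Lemma 4.** Let $\mathcal Z\subset B_{2\rho}$ be a $\sqrt{\rho\delta}$-net with $|\mathcal Z|\le(5\sqrt{\rho/\delta})^d$. Define
$$\Psi_i=\sum_{z\in\mathcal Z}\mathrm{dist}(z,L_i).$$
Each summand is non-decreasing in $i$ and lies in $[0,3\rho]$.

Fix $i\ge1$. By convexity there are $x\in L_{i-1}$ and a unit vector $u$ with $u\cdot y\le u\cdot x-\delta$ for all $y\in L_i$. Choose $z\in\mathcal Z$ of the form $z=x+\rho u+w$ with $\|w\|^2\le\rho\delta$. Then
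$$\mathrm{dist}(z,L_{i-1})\le\|\rho u+w\|\le\frac{\|\rho u+w\|^2+\rho^2}{2\rho}\le\rho+u\cdot w+\frac\delta2,$$
while
$$\mathrm{dist}(z,L_i)\ge u\cdot z-(u\cdot x-\delta)=\rho+u\cdot w+\delta.$$
Thus $\Psi_i\ge\Psi_{i-1}+\delta/2$, and so $\ell\delta/2\le3\rho|\mathcal Z|$. □

**Proof of Lemma 5.** We begin with an observation about the hierarchy.

(∗) If $B(y,r)$ lies in a leaf and $y\in K_w$, then that leaf is $w$ or a descendant of $w$. If $w$ is internal, it follows that $|f_w(y)|\ge r$.

Indeed, otherwise some cut $f$, suitably signed, is non-negative on $K_w$ and non-positive on the leaf. This gives $0\le f(y)\le-r$, which is impossible.

We build the sketch from the root down. Give each sketch node an outer cell, with $L_{\rm root}=B_{2R}$ and $L_{v\pm}=L_v\cap\{\pm g_v\ge0\}$. By induction, $M_v+B_{h/2}\subseteq L_v$. Each sketch node $v$ under construction is paired with a node $w$ of the hierarchy, starting with the two roots. We maintain two conditions:

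(a) for every constraint $f\ge0$ defining $K_w$, we have $f\ge-h/2$ on $L_v$;

(b) $G\cap K_w\subseteq M_v$.

Condition (a) and the inclusion $M_v+B_{h/2}\subseteq L_v$ give $M_v\subseteq K_w$. Hence $G\cap M_v=G\cap K_w$.

If $|G\cap K_w|\le\max\{1,4^{-d}|G|\}$, make $v$ a leaf. Otherwise (∗) shows that $w$ is internal and that $|f_w|\ge h$ on $G\cap K_w$. There are two cases.

*Shallow cut.* Suppose that $f_w>-h/2$ throughout $L_v$, or that $-f_w>-h/2$ throughout $L_v$. Replace $w$ by its child on the corresponding side, and repeat with the same $v$. Both conditions are preserved.

*Deep cut.* Otherwise $f_w$ takes a value at least $h/2$ and a value at most $-h/2$ on $L_v$. Its zero set then meets $B_{2R}$, so we may choose $g_v\in\mathcal H$ within $1/4$ of $f_w$ on $B_{2R}$. Make $v$ internal, and pair $v\pm$ with the corresponding children of $w$. Condition (a) is preserved because $\pm f_w\ge-1/4$ on $L_{v\pm}$. Condition (b) is preserved because $\pm f_w(x)\ge h$ implies $\pm g_v(x)\ge h-1/4\ge h/2$.

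The process terminates since the hierarchy is finite, and (i) holds by construction. If $y\in S_v$ and $w$ is the node whose cut defined $g_v$, then $y\in K_w$ and $|f_w(y)|<3/4$. So (ii) follows from (∗).

It remains to count internal nodes. At a deep cut both outer cells $L_{v\pm}$ are non-empty, and each is at distance at least $h/2-1/4\ge h/4$ from some point of $L_v$. Lemma 4, with $\rho=2R$ and $\delta=h/4$, bounds the depth by $48Aq^2(5\sqrt{8A}\,q)^d$. Internal nodes at a common depth have disjoint cores, each containing more than $4^{-d}|G|$ points of $G$. There are thus at most $4^d$ at each depth. Since $20\sqrt8<57$, the total is at most $T$. □

**Proof of Lemma 6.** Let $n=\lfloor(R/(4\Delta))^d\rfloor=\lfloor(Aq/4)^d\rfloor$. For large $A$ we have $n\ge3\cdot4^d$.

There are at most $4^t$ tree shapes with $t$ internal nodes. The family $\mathcal W$ of all sets $U$ and $V$ therefore has at most $4(4|\mathcal H|)^T$ members. Using $q\le\Delta\le e^d$ and $\log R\le\log A+2d$, we obtain
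$$\frac{\log|\mathcal W|}{n}\le\frac{CTd\log R}{n}\le A(\log A)\left(\frac{C}{\sqrt A}\right)^d,$$
where $C$ does not depend on $A$. For sufficiently large $A$ this is at most $4^{-d}$ for all $d\ge3$.

Draw $n$ independent points from $\nu$. By Hoeffding's inequality, the probability that the sample proportion of some $W\in\mathcal W$ differs from $\nu(W)$ by more than $2^{-d}$ is at most
$$2|\mathcal W|\exp(-2n4^{-d})\le2\exp(-n4^{-d})<1/4.$$

A given sample point has another within distance $\Delta$ with probability at most $n(\Delta/R)^d\le4^{-d}$. By Markov's inequality, with probability at least $7/8$ such points make up at most a fraction $2^{-d}$ of the sample.

Take a sample with both properties, and delete all such points to obtain $X_0$. The deletion changes every proportion by at most $2^{-d}$. □

**Proof of Lemma 7.** (i) Distinct leaf cores are at distance at least $h\ge1$. The sets $M+B_{1/2}$, for non-empty leaf cores $M$, therefore have disjoint interiors, and they lie in $B_{R+1/2}$. If $\nu(M)\le2^{-d}$, then $M$ has at most the volume of $B_{R/2}$, and Brunn–Minkowski gives
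$$\mathrm{vol}(M+B_{1/2})\ge(1+1/R)^d\,\mathrm{vol}(M).$$
Summing over these cores,
$$\nu(U)\le\left(\frac{R+1/2}{R+1}\right)^d\le\exp\left(-\frac d{2R+2}\right).$$

(ii) Write $a_v=\nu(M_v)$, and for internal $v$ write $b_v^\pm=\nu(M_v\cap\{\pm g_v\ge0\})$. We first show that
$$\sum_\pm b_v^\pm\log\frac{a_v}{b_v^\pm}\le8R\,\nu(S_v).\tag{2}$$
Terms with zero weight are taken to be zero, so by symmetry we may assume $p=b_v^-/a_v\in(0,1/2]$.

Let $F(t)=\nu(M_v\cap\{g_v\le t\})/a_v$. Since $M_v$ is convex, $F$ is log-concave by Brunn–Minkowski. Also $F(0)=p$ and $F(2R)=1$. Hence
$$\frac{\nu(S_v)}{a_v}\ge F(1/2)-p\ge p^{1-1/(4R)}-p\ge\frac{p\log(1/p)}{4R}.$$
For $p\le1/2$ we have $-(1-p)\log(1-p)\le-p\log p$, and (2) follows.

Now let $\mu_v=\nu(U\cap M_v)$. Then $\mu_v=\mu_{v+}+\mu_{v-}$ and $\mu_{v\pm}\le a_{v\pm}\le b_v^\pm$. By the definition of $U$, and by telescoping along the path to each leaf,
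$$\frac{d\log2}2\le\sum_{v\ \rm leaf}\mu_v\log\frac1{a_v}
=\sum_{v\ \rm internal}\ \sum_\pm\mu_{v\pm}\left(\log\frac{a_v}{b_v^\pm}+\log\frac{b_v^\pm}{a_{v\pm}}\right).$$
By (2) and the disjointness of the slabs, the first logarithms contribute at most $8R\,\nu(V)$. Since $a\log(b/a)\le b-a$, the second logarithms contribute at most
$$\sum_{v\ \rm internal}(a_v-a_{v+}-a_{v-})\le1.$$
Thus $8R\,\nu(V)\ge(d\log2)/2-1\ge d/4$ for $d\ge11$. □

**Proof of Lemma 8.** Centre the ball at the origin. If $x\ne y$ are centres and $\|y\|\le\|x\|$, then
$$x\cdot y\le\|x\|^2-\|x-y\|^2/2.\tag{3}$$
Let $x$ have the largest norm. In the direction $x/\|x\|$ it exceeds every other centre by at least $\Delta^2/(2\|x\|)\ge2$. Cut in the middle of this gap, and repeat with the remaining centres. □

**Proof of Lemma 9.** Put $n=|Y|$. At step $j$, let $P_j(t)$ be the number of remaining centres with $u_j\cdot x>t$.

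(i) Set
$$J=\lfloor0.15\rho\rfloor,\qquad\beta=\frac{\log(2N)}{J-1},\qquad\sigma=\frac{ne^{-\beta}}N.$$
Since $\rho\ge40$, we have $\beta\le30m/\rho$. Any two values of $\sigma+P_j$ have ratio at most $1+Ne^\beta\le e^{\beta J}$. So among $t=0.8\rho-2i$, $0\le i<J$, there is a value $t_j$ with
$$\sigma+P_j(t_j-2)\le e^\beta\big(\sigma+P_j(t_j)\big).$$
Discard the remaining centres with $t_j-2<u_j\cdot x\le t_j$, and cut at $u_j\cdot y=t_j-1$. This discards at most $(e^\beta-1)(\sigma+P_j(t_j))$ centres.

If $n'$ centres are retained in the whole round, then $\sum_jP_j(t_j)\le n'$. Therefore
$$n-n'\le(e^\beta-1)(ne^{-\beta}+n'),$$
which rearranges to $n'\ge ne^{-2\beta}$.

(ii) Let $[a,b]=[0.5\rho,0.8\rho]$ and $\lambda=\log(N+1)/(b-a)\le10m/\rho\le1$. For $z\in\mathbb R$, let $z^*$ be the nearest point of $[a,b]$. Since $|z-t|\ge|z^*-t|$ for $t\in[a,b]$, and $\lambda\le1$,
$$\int_a^b\bar\Phi(|z-t|)e^{\lambda t}\,dt\le Ce^{\lambda z^*}=C\lambda\int_a^b\left(\frac1N+\mathbb I[z>t]\right)e^{\lambda t}\,dt.$$
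Sum this over $z=u_j\cdot x$ for the remaining centres $x$. It follows that some $t_j\in[a,b]$ satisfies
$$\sum_x\bar\Phi(|u_j\cdot x-t_j|)\le C\lambda\big(n/N+P_j(t_j)\big).$$
Cut at $u_j\cdot y=t_j$. Each term on the left is the probability that this cut separates $x+Z$ from $x$. Summing over $j$ gives at most $2C\lambda n$. □

We can now prove the main theorems.

**Proof of Theorem 1.** (a) Suppose first that $\Delta\ge13$, and put $\rho_0=\Delta^2/4>40$. Choose $I$ so that $X$ lies in a ball of radius $\rho_0(0.9)^{-I}$. Apply Lemma 9(i) to every piece at the radii $\rho_0(0.9)^{-i}$, for $i=I,\dots,1$. The reciprocals of these radii sum to at most $9/\rho_0$, so at least $k\exp(-540m/\rho_0)$ centres are retained. Lemma 8 then separates the centres within each piece.

Suppose next that $2\le\Delta<13$. If $m=\log k$, the bound $s(X)\ge1=ke^{-m}$ suffices. If $m=d$, a maximal 13-separated subset of $X$ has at least $14^{-d}k$ points, by comparing volumes. We apply the first case to this subset.

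(b) Take $h=1$, so that $R=A\Delta^2$, and let $X_0$ be given by Lemma 6. Put $\theta=d/(2R+2)$. By (1) and Lemma 7(i),
$$s(X_0)\le(e^{-\theta}+3\cdot2^{-d})|X_0|.$$

For $k\ge(A\Delta/2)^d\ge2^d|X_0|$, form $X$ from $\lfloor k/|X_0|\rfloor$ distant translates of $X_0$ and fewer than $|X_0|$ further distant points. A kept set has at most $s(X_0)$ points in each translate. Hence $s(X)/k\le e^{-\theta}+4\cdot2^{-d}$.

We have $\theta\le d/10$. If $d\ge C\log\Delta$ with $C$ large enough, then $4\cdot2^{-d}\le(\theta/2)e^{-\theta}$. Consequently $s(X)/k\le e^{-\theta}(1+\theta/2)\le e^{-\theta/2}$. □

**Proof of Theorem 3.** (a) Let $h=\sqrt{\log(\Delta^2/m)}$ and $\rho_0=\Delta^2/(12h)$. If $m/\Delta^2$ is below a small enough constant, then $h\ge1$ and $\rho_0\ge10m$. Apply Lemma 9(ii) in rounds, as above, until every piece lies in a ball of radius $\rho_0$. The probability that these cuts separate a datum from its centre is at most $Cm/\rho_0\le Cmh/\Delta^2$.

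Consider one piece, with its ball centred at the origin and its centres ordered so that $\|x_1\|\ge\dots\ge\|x_r\|$. For $i=1,\dots,r-1$ in turn, cut off the halfspace
$$\{y:x_i\cdot y\ge\|x_i\|^2-\Delta^2/4\}$$
and match the resulting leaf to $x_i$. Match the last leaf to $x_r$. Suppose that
$$|Z\cdot x_j|<\Delta^2/8\qquad\text{and}\qquad Z\cdot(x_i-x_j)\le\|x_i-x_j\|^2/8\quad\text{for all }i<j.$$
By (3), for each $i<j$,
$$x_i\cdot(x_j+Z)<\|x_i\|^2-\tfrac38\|x_i-x_j\|^2+\tfrac18\Delta^2\le\|x_i\|^2-\Delta^2/4.$$
Also $x_j\cdot(x_j+Z)>\|x_j\|^2-\Delta^2/4$. So these cuts send $x_j+Z$ to its own leaf.

The first supposition fails with probability at most
$$2\exp\left(-\frac{\Delta^4}{128\rho_0^2}\right)\le2e^{-h^2}=\frac{2m}{\Delta^2}.$$
The second fails with probability at most $\min\{ke^{-\Delta^2/128},P(\|Z\|>\Delta/8)\}$. As $m/\Delta^2$ is small, this is at most $e^{-c\Delta^2}\le Cm/\Delta^2$. Adding the three probabilities proves (a).

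(b) Take $h=\sqrt{\log(\Delta^2/d)}\in[1,\Delta]$, and let $X_0$ be given by Lemma 6. Fix a hierarchy and a matching. If the leaf matched to $x$ does not contain $B(x,r)$, then one of its constraints $f\ge0$ has $f(x)<r$. The error probability for $x$ is then at least $\bar\Phi(r)$. The same bound holds if $x$ is unmatched.

Let $G$ be the set of centres $x$ whose matched leaf contains $B(x,h)$. If $|G|<\frac34|X_0|$, the error is at least
$$\bar\Phi(h)/4\ge ce^{-h^2/2}/h\ge che^{-h^2}=chd/\Delta^2.$$

Otherwise, take the sketch given by Lemma 5 for $G$. By (1), $\nu(U)\ge1/2$. Lemmas 6 and 7(ii), with $d\ge C\log\Delta$, give
$$\frac{|X_0\cap V|}{|X_0|}\ge\frac d{32R}-2^{1-d}\ge\frac d{64R}=\frac{hd}{64A\Delta^2}.$$
By Lemma 5(ii), every centre in $V$ has error probability at least $\bar\Phi(1)$.

In both cases the error is at least $chd/\Delta^2$. For general $k$, use translates of $X_0$ as in the proof of Theorem 1(b). The bound applies to each translate, and the translates contain at least half of the centres. □

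Finally, we prove the results of Section 6.

**Proof of Proposition 10.** Let $k\le\Delta^2/8$. If $X$ has diameter at least $2(k-1)$, its projection onto a diameter has a gap of length at least 2. Cut in the middle of this gap and use induction. Otherwise $X$ lies in a ball of radius $2k\le\Delta^2/4$, and Lemma 8 applies.

For the example, put $R=A'\Delta^2\log\Delta$ with $A'$ a large constant. Take a Poisson process of intensity $\Delta^{-2}$ on the sphere of radius $R$ in $\mathbb R^3$. Let $X$ consist of the points which have no other point within distance $\Delta$. Then $X$ is $\Delta$-separated, so $|X|\le CR^2/\Delta^2$.

Partition the sphere into the Voronoi cells of a maximal $\Delta$-separated set of sites. Colour the sites with a bounded number of colours so that sites of equal colour are more than $4\Delta$ apart. For a cell $Q$, let $Q^+$ be the part of the sphere within $2\Delta$ of its site. It has area $4\pi\Delta^2$.

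Let $W$ be a measurable subset of the sphere. With probability $e^{-4\pi}\,\mathrm{area}(Q\cap W)/\Delta^2$, the set $Q^+$ contains exactly one Poisson point and that point lies in $Q\cap W$. Such a point belongs to $X$. These events are independent for cells of equal colour. Using the colour which covers the largest part of $W$,
$$P(X\cap W=\emptyset)\le\exp(-c\,\mathrm{area}(W)/\Delta^2).$$

Take $\mathcal H$ as in Section 4.2, with $d=3$ and the present $R$. Consider the bands $\{|g|<1/2\}$ for those $g\in\mathcal H$ which attain both values $\pm1/2$ on the sphere. There are at most $(33R)^4$ of them, and each has area $2\pi R$ by Archimedes' theorem. For large $A'$, a union bound gives an outcome in which $X$ meets all of them. Two of the bands are disjoint, so $|X|\ge2$.

If $\{f=0\}$ were clean, $f$ would attain both values $\pm1$ on the sphere, and $\{|f|<1\}$ would contain no centre. But this set contains one of the bands, which is a contradiction. □

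**Proof of Proposition 11.** The covariance of the data equals that of the centres plus a multiple of the identity, so the two have the same principal directions. The scatter matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ has rank at most $k-1$, and its trace is
$$\frac1k\sum_{i<j}\|x_i-x_j\|^2\ge\frac{(k-1)\Delta^2}2.$$
Its largest eigenvalue is therefore at least $\Delta^2/2$.

Let $z_1\le\dots\le z_k$ be the projections onto a leading eigenvector, and let $g$ be the widest gap between them. Then
$$\frac{\Delta^2}2\le\frac1k\sum_{i<j}(z_j-z_i)^2\le\frac{g^2}k\sum_{i<j}(j-i)^2=\frac{g^2(k^3-k)}{12}.$$
Under the first hypothesis $g\ge2$, so the cut is clean. Each child is a configuration of the same kind with fewer clusters, and induction applies.

For the converse, let $e_0,\dots,e_k$ be orthonormal, and put $x_i=(\Delta/\sqrt2)e_i+\eta i\,e_0$ for $i=1,\dots,k$, where $\eta>0$. These points are $\Delta$-separated. With $w_i=i-(k+1)/2$, their centred Gram matrix is
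$$\frac{\Delta^2}2\left(I-\frac1k\mathbf1\mathbf1^\top\right)+\eta^2ww^\top.$$
Its largest eigenvalue, $\Delta^2/2+\eta^2\|w\|^2$, is simple and has eigenvector $w$. Since $\|w\|^2=(k^3-k)/12$, the projections onto the first principal component are equally spaced, with gap
$$\sqrt{\frac{6\Delta^2}{k^3-k}+\eta^2}.$$
Under the second hypothesis this is less than 2 for small $\eta$. □
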